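# Exact Cornfield Thresholds for Whole Tables in the Test-Negative Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-negative studies often compare several vaccines against several variants or pathogens. Sensitivity analysis for such studies proceeds one $2\times2$ subtable at a time and, like Cornfield's argument, finds that a weak association needs only a weak confounder. A single confounder, however, has to produce the entire table. We study the least strength at which it can do so, without restricting its dimension or distribution. Our main theorem shows that the confounder must be strong enough to explain certain odds ratios that the table does not contain. When exposures and outcomes interact through many features, a small random subtable in which every odds ratio tends to one needs, in the limit, as much confounding as the complete table. For additive interactions of total size $g$, the limit is exactly $(1+\sqrt g)/(1-\sqrt g)$ if $g<1$, and it is infinite if $g\ge1$. The same critical value governs arbitrary tables. For weak effects without structure, we obtain the exact threshold in terms of a Gaussian expectile. Given the signs of the effects, a test attains this threshold with cell counts too small to detect any one association.

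## 1. Introduction

Much of the evidence on vaccines after licensure comes from the test-negative design, which compares the vaccination histories of patients who test positive with those of patients who test negative (Jackson and Nelson, 2013). There are usually several products and schedules, and the cases can be classified by pathogen, variant and severity. The data then form a table with many rows and columns.

The design may leave confounding by health-care-seeking behavior. Kundu et al. (2024) derived sharp bounds on the causal odds ratio under constraints on such a confounder. They handled categorical exposures and outcomes by extracting the $2\times2$ subtable of interest. As in the work of Cornfield et al. (1959), Lee (2011) and Ding and VanderWeele (2016), the confounding needed to explain an association vanishes as the association weakens. An analysis by subtables, though, lets the confounder change from one subtable to the next. It does not tell us whether any one confounder could have produced all the findings.

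This paper determines the confounding strength needed for the whole table in two large classes of models. The answer can be unrelated to the size of the observed odds ratios. We first prove that, when exposure and outcome levels are sampled from a larger collection, Cornfield's condition also applies to combinations of levels that never occur in the sample. This gives exact limiting thresholds, including a transition beyond which no fixed strength explains a table whose odds ratios all tend to one. We then show that the location of this transition is the same over all tables. Finally, we solve the opposite case of effects with no structure.

Several authors have exploited the fact that one confounder must serve several comparisons. Fogarty and Small (2016) and Frazier et al. (2026) studied a binary treatment with multiple outcomes in matched studies. Chiu and Kang (2025) computed exact worst-case $p$-values for contingency tables with a scalar confounder. Zheng et al. (2021) studied multiple treatments through latent factor models. We allow an arbitrary confounder, bound its association with both exposure and outcome, and let the table grow. The resulting problem is a relative of the common information of Wyner (1975). To our knowledge, neither the exact thresholds nor the transition has appeared before.

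Section 2 sets up the problem. Section 3 gives the main theorem, Section 4 treats arbitrary tables, and Section 5 treats unstructured effects. Section 6 addresses sampling error, Section 7 gives numerical values, and Section 8 concludes. The theorems are proved in the supplementary material.

## 2. Framework and assumptions

### 2.1. Exposures, outcomes, and causal odds ratios

We work within a stratum of the observed covariates. The exposure $Z$ takes values in $\{0,\dots,I\}$, where $0$ means unvaccinated. The outcome $Y$ takes values in $\{0,\dots,J\}$, where $0$ means a negative test. Let $Y(z)$ be the potential outcomes, $T$ the inclusion indicator, and $U$ an unmeasured confounder with values in any measurable space. We keep the basic assumption of Kundu et al. (2024).

**Assumption 1.** $Z\perp Y(z)\mid U$ for all $z$, and $Z\perp T\mid Y,U$.

Write $\pi_{zy}=\mathbb P(Z=z,Y=y\mid T=1)$ and $p_{zy\mid u}=\mathbb P(Z=z,Y=y\mid U=u,T=1)$, and suppose that these are positive. For $z,y\ge1$, define
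$$
\mathrm{OR}_{zy}=\frac{\pi_{zy}\pi_{00}}{\pi_{z0}\pi_{0y}},\qquad
\mathrm{COR}_{zy}(u)=\frac{\mathbb P(Y(z)=y\mid u)/\mathbb P(Y(z)=0\mid u)}{\mathbb P(Y(0)=y\mid u)/\mathbb P(Y(0)=0\mid u)}
=\frac{p_{zy\mid u}\,p_{00\mid u}}{p_{z0\mid u}\,p_{0y\mid u}} .
$$
The last equality holds because Assumption 1 makes $p_{zy\mid u}$ proportional to $\mathbb P(Z=z\mid u)\,\mathbb P(Y(z)=y\mid u)\,\mathbb P(T=1\mid Y=y,u)$. We allow the effects to vary with $u$ and standardize them to the exposed cases:
$$
\mathrm{COR}_{zy}=1\big/\,\mathbb E\{1/\mathrm{COR}_{zy}(U)\mid Z=z,Y=y,T=1\}.
$$
We regard $\mathrm{OR}$ and $\mathrm{COR}$ as $I\times J$ matrices. Ratios, powers and logarithms of matrices are entrywise, $\circ$ is the entrywise product, and $B-1$ subtracts one from every entry of $B$.

### 2.2. Strength of unmeasured confounding

**Assumption 2.** For some $\Gamma\ge1$ and all $z,y$, each of the odds $p_{z0\mid u}/p_{00\mid u}$ and $p_{0y\mid u}/p_{00\mid u}$ varies with $u$ by a factor of at most $\Gamma$.

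Thus $\Gamma$ bounds the odds ratios between the confounder and each vaccine among controls, and between the confounder and each outcome among the unvaccinated.

Call a random variable *$\Gamma$-bounded* if it is positive, has mean one, and has supremum at most $\Gamma$ times its infimum. Its values then lie in $[1/\Gamma,\Gamma]$. Let $\mathcal B(\Gamma)$ be the set of matrices, of any size, that can be written as
$$
B_{zy}=\mathbb E(a_zb_y)\quad\text{with all $a_z$ and $b_y$ $\Gamma$-bounded.}\tag{1}
$$

**Proposition 1.** Under Assumptions 1 and 2, the sharp identified set for $\mathrm{COR}$ is $\{\mathrm{OR}/B:B\in\mathcal B(\Gamma)\}$. Every point is attained with effects that do not vary with $u$.

*Proof.* Give $U$ its law conditional on $Z=0$, $Y=0$ and $T=1$. The two odds in Assumption 2 then have means $\pi_{z0}/\pi_{00}$ and $\pi_{0y}/\pi_{00}$. Their product has mean $\pi_{zy}/(\pi_{00}\mathrm{COR}_{zy})$. Dividing each odds by its mean gives (1) with $B=\mathrm{OR}/\mathrm{COR}$.

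Conversely, suppose that (1) holds on a space with law $\nu$, and put $a_0=b_0=B_{z0}=B_{0y}=1$. Let $T=1$, and give $(U,Z,Y)$ the law $\nu(du)\,\pi_{zy}a_z(u)b_y(u)/B_{zy}$. This is realized by drawing each $Y(z)$, independently of $Z$ given $U$, from the law of $Y$ given $Z=z$ and $U$. Both assumptions hold, the observed table is $\pi$, and $\mathrm{COR}_{zy}(u)=\mathrm{OR}_{zy}/B_{zy}$. ∎

The *Cornfield threshold* of a matrix is
$$
\Gamma^*(B)=\inf\{\Gamma:B\in\mathcal B(\Gamma)\},\qquad\inf\emptyset=\infty .
$$
By Proposition 1, $\Gamma^*(\mathrm{OR})$ is the least strength that explains away the whole table. It plays the role of the E-value of VanderWeele and Ding (2017). The least strength that reconciles the data with any other hypothesized effects is $\Gamma^*(\mathrm{OR}/\mathrm{COR})$.

**Remark 1.** Assumption 7 of Kundu et al. (2024) requires the cell probabilities of a subtable at level $u$ to be within a factor $\Gamma_0$ of those at level $0$. Imposed on every subtable containing the two reference levels, it implies Assumption 2 with $\Gamma=\Gamma_0^4$. All our lower bounds therefore carry over to their model, whatever the values of its other parameters.

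### 2.3. Elementary bounds

We measure matrices by the factorization norm
$$
\|M\|=\min\big\{\max_z|x_z|\cdot\max_y|w_y|:\ M_{zy}=\langle x_z,w_y\rangle\big\},
$$
where $x_z,w_y$ are vectors and $|\cdot|$ is Euclidean length. We use the following standard facts (see Linial and Shraibman, 2009).

- The norm is computed by a semidefinite program.
- It lies between the largest absolute entry and the largest Euclidean length of a column.
- It satisfies $\|M\circ M'\|\le\|M\|\,\|M'\|$ and $|\sum_{z,y}W_{zy}M_{zy}|\le\sqrt{IJ}\,\|W\|_{\rm op}\|M\|$.

Put $s_\Gamma=(\Gamma-1)/(2\sqrt\Gamma)$.

**Lemma 1.**

(i) The set $\mathcal B(\Gamma)$ is preserved by selecting rows and columns, with repetition allowed. Its members of any fixed size form a closed set. Moreover, $\Gamma^*(B\circ B')\le\Gamma^*(B)\Gamma^*(B')$.

(ii) If $B\in\mathcal B(\Gamma)$, then $\|B-1\|\le s_\Gamma^2$. Equivalently, $\Gamma^*(B)\ge(\sqrt g+\sqrt{1+g})^2$ with $g=\|B-1\|$.

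(iii) For a single odds ratio $t\ge1$, $\Gamma^*(t)=\Gamma^*(1/t)=(\sqrt t+\sqrt{t-1})^2$.

*Proof.* (i) Selection is immediate, and products follow by multiplying independent representations. By Carathéodory's theorem, a representation needs at most $IJ+I+J+1$ sample points. Such representations form a compact set.

(ii) Let $a$ be $\Gamma$-bounded with infimum $l\in[1/\Gamma,1]$. Expanding $(a-l)(\Gamma l-a)\ge0$ and using $(1-l)(\Gamma l-1)\le s_\Gamma^2$ gives
$$
(a-1)^2\le s_\Gamma^2+\lambda(a-1),\qquad\lambda=(\Gamma+1)l-2,\quad|\lambda|\le\Gamma-1.\tag{2}
$$
Hence $\operatorname{var}(a)\le s_\Gamma^2$. The claim follows because $B_{zy}-1$ is the inner product of $a_z-1$ and $b_y-1$ in $L^2$.

(iii) Let $a^\circ$ equal $(\Gamma+1)/2$ with probability $1/(\Gamma+1)$, and $(\Gamma+1)/(2\Gamma)$ otherwise. It is $\Gamma$-bounded with variance $s_\Gamma^2$, so $a=b=a^\circ$ attains (ii). If $\mathbb E(ab)=t$, then $1/a$ and $b/t$ represent $1/t$ under the law $a\,d\mathbb P$. ∎

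Part (iii) is the classical condition (Yanagawa, 1984; Lee, 2011), and part (ii) is the Cauchy–Schwarz inequality. We will see that both can fall short of $\Gamma^*$ by an unbounded factor.

## 3. Cornfield conditions for odds ratios outside the observed table

### 3.1. A general theorem

Let $\mathcal X$ and $\mathcal W$ be finite sets of possible exposures and outcomes, with probability laws $P$ and $P'$. Let $F(x,w)$ be the odds ratio for the pair $(x,w)$. A study includes $m$ levels of each kind, so its table is
$$
B_{zy}=F(x_z,w_y),\qquad x_1,\dots,x_m\sim P,\quad w_1,\dots,w_m\sim P',\quad\text{all independent.}\tag{3}
$$
The sets, the laws and $F$ may depend on $m$.

For jointly distributed $\xi\sim P$ and $\omega\sim P'$, the *canonical correlations* are the singular values of the bilinear form $(p,q)\mapsto\mathbb E\{p(\xi)q(\omega)\}$ on $L^2(P)\times L^2(P')$.

**Theorem 1.** Suppose that $\|F\|$ stays bounded as $m\to\infty$, and let $\theta$ be a fixed real $I_0\times J_0$ matrix. Suppose that for each $m$ there are jointly distributed $\xi_1,\dots,\xi_{I_0}\sim P$ and $\omega_1,\dots,\omega_{J_0}\sim P'$ such that, for all $i,j$,

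(a) $F(\xi_i,\omega_j)\to\theta_{ij}$ in probability;

(b) for every $\eta>0$, the number of canonical correlations of $(\xi_i,\omega_j)$ above $\eta$ is $o(m)$.

Then $\mathbb P\{B\in\mathcal B(\Gamma)\}\to0$ for every $\Gamma<\Gamma^*(\theta)$.

In other words, a confounder that explains $B$ must be strong enough to explain $\theta$. The pairs $(\xi_i,\omega_j)$ may lie in a set of probability far below $m^{-2}$ under $P\times P'$. In that case nothing resembling $\theta$ appears in $B$.

The proof constructs signed weights on the observed cells that imitate the law of $(\xi_i,\omega_j)$. Their total over any set of rows crossed with any set of columns is almost nonnegative. A few draws of the confounder sort the rows and columns into boundedly many types, and on these types the weights behave like probabilities. This produces an explanation of $\theta$.

One step adapts the duality argument behind dense model theorems (Reingold et al., 2008; Gowers, 2010). The truncated expansion defining the weights is similar in spirit to pseudo-calibration (Barak et al., 2019).

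### 3.2. Exact thresholds for interactions through features

Describe each vaccine and each variant by $d$ binary features. Take $P$ and $P'$ uniform on $\{-1,1\}^d$, and let the odds ratio depend on how well the features match:
$$
F_d(x,w)=f(\langle x,w\rangle/d),\qquad f(\rho)=1+\sum_{k\ge1}f_k\rho^k,\qquad\sum_k|f_k|<\infty.\tag{4}
$$
The choice $f(\rho)=\exp(g\rho)$ is a multinomial logistic model with one interaction per feature. The choice $f(\rho)=1+g\rho$ is its additive counterpart. Let $\Gamma_f=\sup_d\Gamma^*(F_d)$, where $F_d$ is the complete $2^d\times2^d$ table.

**Theorem 2.** In the model (3)–(4), let $d\to\infty$ and $\log m/\log d\to\infty$.

(i) $\Gamma^*(B)\to\Gamma_f$ in probability, and $\Gamma_f\ge\Gamma^*(f(\rho))$ for every $\rho\in[-1,1]$.

(ii) If $f(\rho)=1+g\rho$ with $g>0$, then
$$
\Gamma_f=\begin{cases}(1+\sqrt g)/(1-\sqrt g),&g<1,\\ \infty,&g\ge1.\end{cases}
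$$

(iii) If also $\log m/d\to0$, then $\max_{z,y}|B_{zy}-1|\to0$ in probability.

For $g<1$, the limit in (ii) is exactly $\Gamma^*(1-g)$. This is the classical threshold for a vaccine and a variant that disagree in every feature. Under (iii), no pair in the study comes close to doing so, and every $2\times2$ threshold tends to one.

The consequence for the model of Kundu et al. (2024) is as follows. Their parameter $\delta$ bounds the fraction of enrolled patients with $U\ne0$, and $\Gamma_0$ is as in Remark 1.

**Corollary 1.** For any $\delta>0$, $\Gamma_0>1$ and $\Gamma_1<\infty$, there is an observed table with two properties. Their sharp bounds at $(\delta,\Gamma_0)$ contain one for every $2\times2$ subtable. Yet no confounder that satisfies their Assumption 7 with parameter $\Gamma_1$ on all subtables is compatible with the absence of causal effects.

*Proof.* Take $B$ from Theorem 2 with $g=1$ and $\log m/d\to0$. Let $\pi_{zy}$ be proportional to $B_{zy}$, with reference entries equal to one. All subtables converge uniformly to the uniform table, so their Theorems 3 and 4 give the first property. The second follows from Remark 1 once $\Gamma^*(B)>\Gamma_1^4$. ∎

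## 4. The critical value for arbitrary tables

The additive model has $\|B-1\|\le g$. The next theorem shows that no other family of tables makes the threshold diverge at a smaller norm.

**Theorem 3.**

(i) If $g=\|B-1\|<1$, then $\Gamma^*(B)\le(1+7\sqrt g)/(1-\sqrt g)$.

(ii) Every positive matrix satisfies $\Gamma^*(B)\le9^{\lceil5\|\log B\|\rceil}$.

(iii) Fix $g,\varepsilon>0$. The supremum of $\Gamma^*(B)$ over positive matrices of all sizes with $\|B-1\|\le g$ and $\max_{z,y}|B_{zy}-1|\le\varepsilon$ is finite if and only if $g<1$. When finite, it lies between $(1+\sqrt g)/(1-\sqrt g)$ and $(1+7\sqrt g)/(1-\sqrt g)$.

The bounds in (iii) do not involve $\varepsilon$. Hence, at a given norm below one, requiring every association to be arbitrarily weak lowers the largest possible threshold by a factor of less than four.

The confounder in (i) is built from the communication protocol of Regev and Toner (2009). We use the standard device of guessing the message (see Laplante et al., 2012).

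**Remark 2.** The growth condition in Theorem 2 cannot be replaced by polynomial growth. Suppose that $m\le d^K$ for a fixed integer $K$, and put $R_{zy}=\langle x_z,w_y\rangle/d$. Then $\|R\|\le1$, and $\max|R_{zy}|\le d^{-1/3}$ with probability tending to one. The Taylor polynomial of $\log(1+gR)$ of degree $2K$ has bounded norm. The remainder has norm $O(\sqrt m\,d^{-(2K+1)/3})=o(1)$. By Theorem 3(ii), $\Gamma^*(1+gR)$ then stays bounded for every $g$.

## 5. The exact threshold for unstructured effects

We now turn to effects that vary independently from cell to cell. Let $G$ be standard normal, and let $e_\Gamma$ be the unique solution of
$$
(\Gamma-1)\,\mathbb E(G-e_\Gamma)_+=e_\Gamma.\tag{5}
$$
This is an expectile of $G$ (Newey and Powell, 1987). Expectiles also describe the bounds for a single treatment in Rosenbaum's sensitivity model (Yadlowsky et al., 2022).

The product $s_\Gamma e_\Gamma$ increases continuously from $0$ to $\infty$. For $\sigma>0$, define $\Gamma_\sigma$ by
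$$
s_{\Gamma_\sigma}e_{\Gamma_\sigma}=\sigma .
$$

**Theorem 4.** Fix $\sigma>0$.

(i) For every $\Gamma>\Gamma_\sigma$ there is an $\varepsilon>0$ with the following property. A matrix of any size belongs to $\mathcal B(\Gamma)$ if $\max_{z,y}|B_{zy}-1|\le\varepsilon$ and $\sum_z(B_{zy}-1)^2\le\sigma^2$ for every $y$.

(ii) Let $S$ be an $I\times J$ matrix of independent uniform signs, and let $B=1+\sigma S/\sqrt I$. If $I\to\infty$ and $J/I\to\infty$, then $\Gamma^*(B)\to\Gamma_\sigma$ in probability.

Thus $\Gamma_\sigma$ is the greatest limiting threshold among weak tables whose columns have length at most $\sigma$, and almost every sign pattern attains it. Small effects of different vaccines on one outcome accumulate through their sum of squares.

As $\sigma\to\infty$, the relation $e_\Gamma\sim\sqrt{2\log\Gamma}$ gives $\Gamma_\sigma\sim\sigma^2/\log\sigma$. For the same tables, Lemma 1(ii) gives at most $4\sigma+2$.

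## 6. Practical implementation

Any confidence set for $\mathrm{OR}$ yields a lower confidence bound on $\Gamma^*(\mathrm{OR})$ by minimization. That approach is demanding when the individual effects are small. If a sign pattern $S$ is specified before seeing the data, the cells can instead be pooled. Define
$$
q_y(B)=\frac1{\sqrt I}\sum_zS_{zy}(B_{zy}-1)-s_\Gamma e_\Gamma-\frac{e_\Gamma\sqrt\Gamma}{I}\sum_z|B_{zy}-1|,
$$
$$
Q(B)=\frac1J\sum_y\min\{q_y(B),\,\Gamma q_y(B)\}.\tag{6}
$$
Let $\widehat{\mathrm{OR}}$ be the matrix of sample odds ratios.

**Theorem 5.** Let $S,I,J$ be as in Theorem 4(ii), and fix $1<\Gamma<\Gamma_\sigma$. Suppose that the cell counts are independent Poisson variables with means proportional to $\pi$. Suppose that every mean is at least $n$, where $n/\log J\to\infty$. Reject the hypothesis $\mathrm{OR}\in\mathcal B(\Gamma)$ when all counts are positive and
$$
Q(\widehat{\mathrm{OR}})>(\sigma-s_\Gamma e_\Gamma)/2 .
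$$
For all $S$ outside a set of vanishing probability, the size of this test tends to zero, and its power at $\mathrm{OR}=1+\sigma S/\sqrt I$ tends to one.

No test can do this for $\Gamma>\Gamma_\sigma$, because the alternative then eventually belongs to the null hypothesis. Detecting any one of these associations requires cell counts of order $I$. When $\log J\ll n\ll I$ and all means are of order $n$, the test therefore excludes strong confounding although no single association can be detected.

## 7. Illustration

The table below evaluates the limiting thresholds for two families with $\|B-1\|\le g$. In both families, every odds ratio tends to one.

| $g$ | 0.25 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Any single $2\times2$ subtable | 1 | 1 | 1 | 1 | 1 |
| Best bound available from Lemma 1(ii) | 2.6 | 3.7 | 5.8 | 9.9 | 17.9 |
| Unstructured effects, $\sigma=g$ (Theorem 4) | 3.0 | 4.6 | 7.9 | 15.8 | 36.0 |
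| Additive features (Theorem 2) | 3.0 | 5.8 | $\infty$ | $\infty$ | $\infty$ |

A gap between the subtable and whole-table analyses is already present at moderate sizes. Consider a hypothetical study with $\mathrm{OR}=1+0.2H$, where $H$ is a $16\times16$ Hadamard matrix. Every odds ratio is $0.8$ or $1.2$, and each can be explained with $\Gamma=2.62$. Since $\|H\|=4$, explaining them together requires $\Gamma\ge5$.

## 8. Conclusion

The sensitivity of a table to unmeasured confounding is not determined by the strength of its associations. A confounder must account for odds ratios that are only implicit in the table, and arbitrarily weak associations can require arbitrarily strong confounding. The arguments use the design only through Assumption 1, so they also apply to cohort and case-control studies.

These results concern joint hypotheses. They do not shorten the interval for one vaccine effect when the other effects are unrestricted, and they use both halves of Assumption 2. Theorems 1 and 2 concern population tables and depend on their fine structure. For example, the additive and logistic models with $g\ge1$ give nearly equal entries, but by Theorem 3(ii) only the additive one has an infinite limit. The sample size needed to use Theorem 1 remains open, as does the threshold for unstructured tables with $J$ comparable to $I$.

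## References

Barak, B., Hopkins, S., Kelner, J., Kothari, P., Moitra, A., and Potechin, A. (2019). A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.* 48.

Chiu, E. K. and Kang, H. (2025). Exact, nonparametric sensitivity analysis for observational studies of contingency tables. arXiv:2507.17207.

Cornfield, J., Haenszel, W., Hammond, E. C., Lilienfeld, A. M., Shimkin, M. B., and Wynder, E. L. (1959). Smoking and lung cancer: recent evidence and a discussion of some questions. *J. Natl. Cancer Inst.* 22.

Ding, P. and VanderWeele, T. J. (2016). Sensitivity analysis without assumptions. *Epidemiology* 27.

Fogarty, C. B. and Small, D. S. (2016). Sensitivity analysis for multiple comparisons in matched observational studies through quadratically constrained linear programming. *J. Amer. Statist. Assoc.* 111.

Frazier, A., Heng, S., and Zhou, W. (2026). Confounding heterogeneity in multivariate sensitivity analysis for observational studies. arXiv:2611.23568.

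Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38.

Gowers, W. T. (2010). Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bull. Lond. Math. Soc.* 42.

Jackson, M. L. and Nelson, J. C. (2013). The test-negative design for estimating influenza vaccine effectiveness. *Vaccine* 31.

Kundu, S., Ding, P., Wang, J., and Li, X. (2024). Sensitivity analysis for the test-negative design. arXiv:2406.06980.

Laplante, S., Lerays, V., and Roland, J. (2012). Classical and quantum partition bound and detector inefficiency. *Proc. ICALP*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lee, W.-C. (2011). Bounding the bias of unmeasured factors with confounding and effect-modifying potentials. *Stat. Med.* 30.

Linial, N. and Shraibman, A. (2009). Lower bounds in communication complexity based on factorization norms. *Random Structures Algorithms* 34.

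Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *Proc. Algorithmic Learning Theory*.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* 55.

Regev, O. and Toner, B. (2009). Simulating quantum correlations with finite communication. *SIAM J. Comput.* 39. arXiv:0708.0827.

Reingold, O., Trevisan, L., Tulsiani, M., and Vadhan, S. (2008). Dense subsets of pseudorandom sets. *Proc. FOCS*.

VanderWeele, T. J. and Ding, P. (2017). Sensitivity analysis in observational research: introducing the E-value. *Ann. Intern. Med.* 167.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.

Yadlowsky, S., Namkoong, H., Basu, S., Duchi, J., and Tian, L. (2022). Bounds on the conditional and average treatment effect with unobserved confounding factors. *Ann. Statist.* 50.

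Yanagawa, T. (1984). Case-control studies: assessing the effect of a confounding factor. *Biometrika* 71.

Zheng, J., D'Amour, A., and Franks, A. (2021). Copula-based sensitivity analysis for multi-treatment causal inference with unobserved confounding. arXiv:2102.09412.

# Supplementary Material

## A1. Proof of Theorem 1

We first show that every partition of a sample can be imitated in the population. A *fractional partition* of a set into $L$ parts is a list of $L$ nonnegative functions on it that sum to one.

**Lemma A1.** Let $\Phi$ be a vector of at most $N$ orthonormal functions in $L^2(P)$, and let $x_1,\dots,x_m$ be independent draws from $P$. For $a\in\mathbb R^m$ and $p\in L^2(P)$, put
$$
\mu(a)=\frac1m\sum_za_z\Phi(x_z),\qquad\hat p=\mathbb E_P(p\,\Phi).
$$
There is a random $\tau\ge0$ with $\mathbb E\tau\le\sqrt{8LN/m}$ such that the following holds. For every fractional partition $(a^1,\dots,a^L)$ of $\{1,\dots,m\}$, there is a fractional partition $(p_1,\dots,p_L)$ of $\mathcal X$ with $|\mu(a^c)-\hat p_c|\le\tau$ for all $c$.

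*Proof.* The possible vectors $(\mu(a^c))_c$ form a compact convex set, and so do the possible vectors $(\hat p_c)_c$. Their support functions at $v=(v_1,\dots,v_L)$ are, respectively,
$$
\frac1m\sum_z\max_c\langle v_c,\Phi(x_z)\rangle\qquad\text{and}\qquad\mathbb E_P\max_c\langle v_c,\Phi\rangle .
$$
Let $\tau$ be the supremum over $|v|\le1$ of the first minus the second. By convex separation, every point of the first set is within $\tau$ of the second.

The inequality of Maurer (2016) states that, for a 1-Lipschitz $h:\mathbb R^L\to\mathbb R$, a class of $\mathbb R^L$-valued functions $\phi$, and independent uniform signs,
$$
\mathbb E\sup_\phi\sum_z\epsilon_zh(\phi(x_z))\le\sqrt2\,\mathbb E\sup_\phi\sum_{z,c}\epsilon_{zc}\phi_c(x_z).
$$
Symmetrization and this inequality with $h=\max$ give
$$
\mathbb E\tau\le\frac{2\sqrt2}m\,\mathbb E\Big(\sum_c\Big|\sum_z\epsilon_{zc}\Phi(x_z)\Big|^2\Big)^{1/2}\le\sqrt{8LN/m}.\qquad∎
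$$

**Proof of Theorem 1.** Fix $\Gamma<\Gamma^*(\theta)$. Constants $C$ depend only on $\Gamma$, $\theta$ and the bound on $\|F\|$.

*Step 1: separating $\theta$ from $\mathcal B(\Gamma)$.* For an integer $n$, let
$$
\mathcal V_n=\{\alpha\in[1/\Gamma,\Gamma]^n:\max_r\alpha_r\le\Gamma\min_r\alpha_r\}.
$$
Writing a bar for the average of the coordinates, define
$$
\Psi_{ij}(\alpha,\beta)=(\langle\alpha,\beta\rangle/n-\theta_{ij})^2+(\bar\alpha-1)^2+(\bar\beta-1)^2 .
$$
There is a $\kappa>0$, not depending on $n$, such that
$$
\sum_{i,j}\Psi_{ij}(\alpha^i,\beta^j)\ge\kappa\qquad\text{for all }\alpha^1,\dots,\alpha^{I_0},\beta^1,\dots,\beta^{J_0}\in\mathcal V_n.\tag{A1}
$$
Indeed, $\alpha^i/\bar\alpha^i$ and $\beta^j/\bar\beta^j$ are $\Gamma$-bounded variables on the uniform $n$-point space. If (A1) failed, they would give matrices in $\mathcal B(\Gamma)$ converging to $\theta$. By Lemma 1(i), this contradicts $\Gamma<\Gamma^*(\theta)$.

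Fix $n$, to be chosen later. Take points $v^1,\dots,v^L\in\mathcal V_n$ that form a $1/n$-net in the maximum norm. We may assume $L\ge2$ by repeating a point. The number $L$ does not depend on $m$.

*Step 2: the signed weights.* Fix $\eta>0$, also to be chosen later. Collect, over all pairs $(i,j)$, the left singular functions whose canonical correlations exceed $\eta$. Let $\Phi$ be an orthonormal basis of their span. Define $\Phi'$ in the same way from the right singular functions. By (b), both bases have at most $N=o(m)$ elements.

Put $D_{ij}=\mathbb E\{\Phi(\xi_i)\Phi'(\omega_j)^\top\}$, which has operator norm at most one. Projection onto the two spans leaves unchanged the part of each bilinear form with singular values above $\eta$. The remaining part has norm at most $\eta$ both before and after projection. Hence
$$
\big|\hat p^\top D_{ij}\hat q-\mathbb E\{p(\xi_i)q(\omega_j)\}\big|\le2\eta\,\|p\|_{L^2(P)}\|q\|_{L^2(P')},\tag{A2}
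$$
where $\hat q=\mathbb E_{P'}(q\Phi')$. For an $m\times m$ matrix $M$, define
$$
V_{ij}(M)=\frac1{m^2}\sum_{z,y}M_{zy}\,\Phi(x_z)^\top D_{ij}\Phi'(w_y).
$$
Then $V_{ij}(ab^\top)=\mu(a)^\top D_{ij}\mu'(b)$, where $\mu'$ is the column analogue of $\mu$.

Apply Lemma A1 to the rows and to the columns, and let $\tau=o_{\mathbb P}(1)$ be the larger of the two errors. We work on the event $\tau\le1$. There $|\mu(a)|\le2$ for $a\in[0,1]^m$, and likewise for $\mu'$. Splitting into positive and negative parts gives
$$
|V_{ij}(ab^\top)|\le16\max_z|a_z|\max_y|b_y|\qquad\text{for all }a,b\in\mathbb R^m.\tag{A3}
$$

*Step 3: under the weights, $B$ is close to $\theta$.* The function $H=(F-\theta_{ij})^2$ has factorization norm at most $C$. We can therefore write $H(x,w)=\sum_rh_r(x)h'_r(w)$, with $\sum_rh_r^2\le C$ and $\sum_rh_r'^2\le C$ pointwise.

Bessel's inequality gives $\sum_r|\hat h_r|^2\le C$. Identifying $h_r$ with its values on the sample, independence gives
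$$
\mathbb E\sum_r|\mu(h_r)-\hat h_r|^2\le\frac1m\,\mathbb E_P\Big(|\Phi|^2\sum_rh_r^2\Big)\le\frac{CN}m .
$$
The same bounds hold for the columns. By the Cauchy–Schwarz inequality and (A2),
$$
V_{ij}\{(B-\theta_{ij})^2\}=\sum_r\hat h_r^\top D_{ij}\hat h'_r+o_{\mathbb P}(1)\le\mathbb EH(\xi_i,\omega_j)+C\eta+o_{\mathbb P}(1).
$$
Since $H$ is bounded, (a) implies $\mathbb EH(\xi_i,\omega_j)\to0$. Thus
$$
V_{ij}\{(B-\theta_{ij})^2\}\le C\eta+o_{\mathbb P}(1).\tag{A4}
$$

*Step 4: sampling the confounder.* Condition on the sampled levels, and suppose that $B$ has a representation (1). Draw $u_1,\dots,u_n$ independently from its probability space. The vectors $\alpha^z=(a_z(u_r))_r$ and $\beta^y=(b_y(u_r))_r$ lie in $\mathcal V_n$. Let $W^{ij}$ be the matrix with entries $\Psi_{ij}(\alpha^z,\beta^y)$. Averaging over the draws,
$$
\mathbb EW^{ij}_{zy}=(B_{zy}-\theta_{ij})^2+\frac1n\{\operatorname{var}(a_zb_y)+\operatorname{var}(a_z)+\operatorname{var}(b_y)\}.
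$$
We have
$$
\operatorname{var}(a_zb_y)=\mathbb E\{a_z(u)^2b_y(u)^2-a_z(u)a_z(u')\,b_y(u)b_y(u')\}
$$
for independent $u,u'$. Hence (A3) bounds the value of $V_{ij}$ on the matrix in braces by $C$. Some draw therefore satisfies
$$
\sum_{i,j}V_{ij}(W^{ij})\le\sum_{i,j}V_{ij}\{(B-\theta_{ij})^2\}+C/n .
$$
Fix such a draw. Round each $\alpha^z$ and $\beta^y$ to a nearest net point, and call the resulting matrices $\widetilde W^{ij}$.

The polynomial $\Psi_{ij}$ is a combination of monomials of degree at most two in $\alpha$ and at most two in $\beta$. Its absolute coefficients sum to at most $C$. Rounding changes the $\alpha$-factor and the $\beta$-factor of each monomial by at most $C/n$. By (A3), $|V_{ij}(\widetilde W^{ij}-W^{ij})|\le C/n$. Combining this with (A4),
$$
\sum_{i,j}V_{ij}(\widetilde W^{ij})\le C/n+C\eta+o_{\mathbb P}(1).\tag{A5}
$$

*Step 5: replacing the weights by probabilities.* Let $\mathbf 1_c$ and $\mathbf 1'_c$ indicate the rows and the columns rounded to $v^c$. Then
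$$
\widetilde W^{ij}=\sum_{c,c'}\Psi_{ij}(v^c,v^{c'})\,\mathbf 1_c\mathbf 1_{c'}'^{\top}.
$$
Lemma A1 provides fractional partitions $(p_c)$ of $\mathcal X$ and $(q_c)$ of $\mathcal W$ that imitate these indicators. Together with (A2), it gives
$$
\big|V_{ij}(\mathbf 1_c\mathbf 1_{c'}'^{\top})-\mathbb E\{p_c(\xi_i)q_{c'}(\omega_j)\}\big|\le2\eta+3\tau.\tag{A6}
$$
Conditionally on all the $\xi_i$ and $\omega_j$, assign net points to them independently. Give $\xi_i$ the point $v^c$ with probability $p_c(\xi_i)$, and give $\omega_j$ the point $v^{c'}$ with probability $q_{c'}(\omega_j)$. Every assignment satisfies (A1). Taking expectations and using (A6) and then (A5),
$$
\kappa\le\sum_{i,j}V_{ij}(\widetilde W^{ij})+CL^2(\eta+\tau)\le C/n+CL^2\eta+o_{\mathbb P}(1).
$$
The last term depends on the sampled levels but not on the representation of $B$. Choose $n$ so that $C/n<\kappa/3$, and then $\eta$ so that $CL^2\eta<\kappa/3$. The event $B\in\mathcal B(\Gamma)$ now forces either $\tau>1$ or an $o_{\mathbb P}(1)$ term to exceed $\kappa/3$. Its probability tends to zero. ∎

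## A2. Proof of Theorem 2

(i) The matrix $B$ is a selection of rows and columns of $F_d$, so $\Gamma^*(B)\le\Gamma_f$.

For the lower bound, fix $\Gamma<\Gamma_f$ and choose $d_0$ with $F_{d_0}\notin\mathcal B(\Gamma)$. By closedness and the continuity of $f$, there is an $r\in(0,1)$ such that the matrix
$$
\theta_{tt'}=f(r\langle t,t'\rangle/d_0),\qquad t,t'\in\{-1,1\}^{d_0},
$$
is also outside $\mathcal B(\Gamma)$. The compactness argument of Lemma 1(i) shows that the infimum defining $\Gamma^*$ is attained when finite. Hence $\Gamma<\Gamma^*(\theta)$.

Independently for each coordinate $k\le d$, draw three independent variables: a uniform index $\iota_k\in\{1,\dots,d_0\}$, a uniform sign $\epsilon_k$, and a sign $\epsilon'_k$ with mean $r$. Set
$$
(\xi_t)_k=\epsilon_k\,t_{\iota_k},\qquad(\omega_{t'})_k=\epsilon_k\epsilon'_k\,t'_{\iota_k}.
$$
Each of these vectors is uniform on $\{-1,1\}^d$. The coordinates of $(\xi_t,\omega_{t'})$ are independent pairs of signs with correlation $\rho=r\langle t,t'\rangle/d_0$. The law of large numbers gives condition (a).

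The singular functions are the products of coordinates over subsets $A\subseteq\{1,\dots,d\}$, and the canonical correlations are $|\rho|^{|A|}\le r^{|A|}$. At most $(d+1)^K$ of them exceed $\eta$, where $K$ depends only on $r$ and $\eta$. This is $o(m)$, so (b) holds. Finally, $\|F_d\|\le1+\sum_k|f_k|$. Theorem 1 gives $\mathbb P\{B\in\mathcal B(\Gamma)\}\to0$, which proves the convergence.

Every rational $\rho\in[-1,1]$ is a value of $\langle x,w\rangle/d$ for some $d$. Continuity and closedness then give $\Gamma_f\ge\Gamma^*(f(\rho))$ for all $\rho\in[-1,1]$.

(ii) Taking $\rho=-1$ and applying Lemma 1(iii) gives the lower bound when $g<1$. When $g\ge1$, we have $f(-1)\le0$, so $\Gamma_f=\infty$.

For the upper bound when $g<1$, let $k$ be a uniform coordinate and $\epsilon$ an independent uniform sign. The variables $a_x=1+\sqrt g\,\epsilon x_k$ and $b_w=1+\sqrt g\,\epsilon w_k$ represent $F_d$ with $\Gamma=(1+\sqrt g)/(1-\sqrt g)$.

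(iii) By Hoeffding's inequality,
$$
\mathbb P\Big(\max_{z,y}|\langle x_z,w_y\rangle|/d>t\Big)\le2m^2\exp(-dt^2/2)\to0
$$
for every $t>0$. The claim follows because $f$ is continuous and $f(0)=1$. ∎

## A3. Proof of Theorem 3

We use the following form of Theorem 1.1 of Regev and Toner (2009). In every dimension there are a random variable $\zeta$, sign-valued functions $\alpha(x,\zeta)$ and $\beta(w,M,\zeta)$, and a message $M(x,\zeta)\in\{0,1\}^2$, such that
$$
\mathbb E\{\alpha(x,\zeta)\,\beta(w,M(x,\zeta),\zeta)\}=\langle x,w\rangle\qquad\text{for all unit vectors }x,w.
$$

(i) Write $B_{zy}=1+g\langle x_z,w_y\rangle$ with vectors of length at most one. Appending orthogonal coordinates makes them unit vectors. Let $(\alpha^*,M^*)$ be uniform on its eight possible values and independent of $\zeta$. Put
$$
A_z=8\cdot\mathbb 1\{\alpha(x_z,\zeta)=\alpha^*,\ M(x_z,\zeta)=M^*\},\qquad A'_y=2\cdot\mathbb 1\{\beta(w_y,M^*,\zeta)=\alpha^*\}.
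$$
Both variables have mean one. The mean of their product is twice the probability that the two outputs of the protocol agree, which is $1+\langle x_z,w_y\rangle$. Hence
$$
a_z=1+\sqrt g\,(A_z-1),\qquad b_y=1+\sqrt g\,(A'_y-1)
$$
have mean one and satisfy $\mathbb E(a_zb_y)=B_{zy}$. Their values lie in $[1-\sqrt g,\,1+7\sqrt g]$.

(ii) Let $k=\lceil5\|\log B\|\rceil$. If $k=0$, then $B=1$ and there is nothing to prove. Otherwise, the exponential series gives $\|B^{1/k}-1\|\le\exp(1/5)-1<1/4$. By (i), $\Gamma^*(B^{1/k})\le9$, and Lemma 1(i) gives $\Gamma^*(B)\le9^k$.

(iii) The upper bound is (i). For the lower bound, apply Theorem 2 with $f(\rho)=1+g\rho$ and $m=\lceil\exp\sqrt d\,\rceil$. ∎

## A4. Proof of Theorem 4

Fix $\Gamma>1$, and abbreviate $s=s_\Gamma$ and $e=e_\Gamma$. Let $\psi(t)=t+(\Gamma-1)t_+$. This function is $\Gamma$-Lipschitz and positively homogeneous, and (5) says that $\mathbb E\psi(G-e)=0$.

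Let $X$ be a sum of independent centered variables $X_z$ with total variance $\varsigma^2$. The mean central limit theorem (Goldstein, 2010) bounds the Wasserstein distance between $X$ and $\varsigma G$ by $\varsigma^{-2}\sum_z\mathbb E|X_z|^3$. Consequently,
$$
|\mathbb E\psi(X-e\varsigma)|\le\Gamma t\qquad\text{whenever }|X_z|\le t\text{ for all }z.\tag{A7}
$$
This also holds trivially when $\varsigma=0$.

**Proof of part (i).** Let $a_1,\dots,a_I$ be independent copies of the variable $a^\circ$ from Lemma 1. Consider
$$
\mathcal K=\big\{\big(\mathbb E\{b(a_z-1)\}\big)_{z\le I}:\ b\text{ is a $\Gamma$-bounded function of }a_1,\dots,a_I\big\}.
$$
This set is compact and convex. It suffices to show that it contains every column $M$ of $B-1$, since $b_y$ can then be chosen separately for each $y$. Let $h$ be the support function of $\mathcal K$. We must prove that $h(c)\ge\langle c,M\rangle$ for every unit vector $c$.

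Put $X=\sum_zc_z(a_z-1)$. Taking $b$ proportional to $1+(\Gamma-1)\mathbb 1(X>0)$ and using Hölder's inequality gives
$$
h(c)\ge\frac{\Gamma-1}{2\Gamma}\,\mathbb E|X|\ge\frac{\Gamma-1}{2\Gamma}\,\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge h_0>0.\tag{A8}
$$
Here $h_0$ depends only on $\Gamma$, because $\mathbb EX^2=s^2$ and $\mathbb EX^4\le3s^4+\Gamma^4$.

Next, obtain $c'$ from $c$ by setting to zero the coordinates with $|c_z|>\sqrt\varepsilon$. The absolute values of those coordinates sum to at most $1/\sqrt\varepsilon$. Therefore
$$
\langle c,M\rangle\le\sigma|c'|+\sqrt\varepsilon.\tag{A9}
$$
Put $X'=\sum_zc'_z(a_z-1)$ and $t=se|c'|$. Take $b=k\{1+(\Gamma-1)\mathbb 1(X'>t)\}$, where $k\le1$ makes the mean one. This variable is independent of $X-X'$, so (A7) gives
$$
h(c)\ge\mathbb E(bX')=t+k\,\mathbb E\psi(X'-t)\ge se|c'|-\Gamma^2\sqrt\varepsilon.\tag{A10}
$$
Since $\Gamma>\Gamma_\sigma$, the ratio $\gamma=\sigma/(se)$ is below one. Averaging (A10) and (A8) with weights $\gamma$ and $1-\gamma$,
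$$
h(c)\ge\sigma|c'|+(1-\gamma)h_0-\Gamma^2\sqrt\varepsilon .
$$
This is at least the right side of (A9) once $(1+\Gamma^2)\sqrt\varepsilon\le(1-\gamma)h_0$. ∎

Part (ii) rests on an inequality that holds simultaneously for all confounders.

**Lemma A2.** Let $Q$ be as in (6). There is a function $\Delta\ge0$ of $S$ such that $Q(B)\le\Delta$ for every $I\times J$ matrix $B\in\mathcal B(\Gamma)$, and
$$
\mathbb E\Delta\le\Gamma^2\big\{I^{-1/2}+2(\sqrt I+e)/\sqrt J\big\}.
$$

*Proof.* For $v\in[-\Gamma,\Gamma]^I$, put $X_y(v)=I^{-1/2}\sum_zS_{zy}v_z$ and $r(v)=|v|/\sqrt I$. Define
$$
\Delta=\sup_v\frac1J\sum_y\psi\{X_y(v)-e\,r(v)\}.
$$
Taking $v=0$ shows that $\Delta\ge0$. For each $v$, (A7) bounds the mean of the average by $\Gamma^2/\sqrt I$. By symmetrization and the contraction principle (Ledoux and Talagrand, 1991), the expected supremum of its deviation from the mean is at most
$$
\frac{2\Gamma}J\,\mathbb E\sup_v\sum_y\epsilon_y\{X_y(v)-e\,r(v)\}\le\frac{2\Gamma}J\big(\Gamma\sqrt{IJ}+e\Gamma\sqrt J\big).
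$$
This proves the bound on $\mathbb E\Delta$.

Now fix $S$ and a representation (1) of $B$. Expectations below are over the confounder. Let $v=(a_z-1)_z$, so that $\mathbb E(b_yv_z)=B_{zy}-1$. By (2),
$$
r(v)\le\frac{r(v)^2+s^2}{2s}\le s+\frac1{2sI}\sum_z\lambda_zv_z,\qquad\frac{|\lambda_z|}{2s}\le\sqrt\Gamma,
$$
where the $\lambda_z$ are constants. Multiplying by $b_y$ and taking expectations, we obtain
$$
\mathbb E\big[b_y\{X_y(v)-e\,r(v)\}\big]\ge q_y(B).
$$
Let $k_y=\inf b_y$, which lies in $[1/\Gamma,1]$. Since $k_y\le b_y\le\Gamma k_y$, we have $b_yt\le k_y\psi(t)$ for every real $t$. Therefore
$$
\mathbb E\psi\{X_y(v)-e\,r(v)\}\ge q_y(B)/k_y\ge\min\{q_y(B),\Gamma q_y(B)\}.
$$
Averaging over $y$ gives $Q(B)\le\Delta$. ∎

**Proof of part (ii).** If $\Gamma>\Gamma_\sigma$, part (i) gives $B\in\mathcal B(\Gamma)$ for all large $I$. If $1<\Gamma<\Gamma_\sigma$, then
$$
q_y(B)=\sigma-se-e\sigma\sqrt{\Gamma/I}\qquad\text{for every }y,
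$$
so $Q(B)\to\sigma-se>0$. Since $\Delta\to0$ in probability, Lemma A2 gives $\mathbb P\{B\in\mathcal B(\Gamma)\}\to0$. ∎

## A5. Proof of Theorem 5

With probability tending to one, $\|S\|_{\rm op}\le C\sqrt J$ (Vershynin, 2018, Theorem 4.4.5) and $\Delta$ is below a deterministic sequence that tends to zero. Fix such an $S$, and write $B=\mathrm{OR}$.

Under the null hypothesis, $Q(B)\le\Delta$. Under the alternative, $Q(B)\to\sigma-s_\Gamma e_\Gamma$. By Theorem 4(i), in both cases $B$ eventually lies in $\mathcal B(\Gamma_\sigma+1)$, so $\|B\|$ is bounded. It thus suffices to show that $Q(\widehat{\mathrm{OR}})-Q(B)\to0$ in probability, uniformly over such $B$.

Let $\zeta_{zy}$ be the relative error of the count in cell $(z,y)$. These errors are independent and centered, with variances at most $1/n$. Poisson tail bounds and $n/\log J\to\infty$ give $\max|\zeta_{zy}|=o_{\mathbb P}(1)$. Put $\rho_z=(1+\zeta_{00})/(1+\zeta_{z0})$ and $\kappa_y=1/(1+\zeta_{0y})$. Then
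$$
\widehat{\mathrm{OR}}_{zy}-B_{zy}=B_{zy}\rho_z\kappa_y\zeta_{zy}+B_{zy}(\rho_z\kappa_y-1),\tag{A11}
$$
which is $o_{\mathbb P}(1)$ uniformly in $z$ and $y$. By the form of (6), it remains to prove that
$$
\Lambda(M)=\frac1J\sum_y\Big|\frac1{\sqrt I}\sum_zS_{zy}M_{zy}\Big|=o_{\mathbb P}(1)
$$
when $M$ is either term on the right of (A11).

For the first term, condition on the reference cells and work on the event that all $\rho_z,\kappa_y\le2$. Each normalized inner sum is centered and has variance $O(1/n)$. Hence $\Lambda(M)=o_{\mathbb P}(1)$.

For the second term,
$$
\|M\|\le\|B\|\Big\{\max_z|\rho_z-1|\,\max_y\kappa_y+\max_y|\kappa_y-1|\Big\}=o_{\mathbb P}(1).
$$
Changing the signs of columns preserves $\|M\|$. The last norm inequality of Section 2.3 therefore gives $\Lambda(M)\le\|S\|_{\rm op}\|M\|/\sqrt J=o_{\mathbb P}(1)$. ∎
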